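\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{crly}{Corollary}
\newtheorem{dfn}{Definition}

\begin{document}

\title{Realization-Independent Lower Bounds for Balanced Truncation\\ of Systems Interconnected over Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how small the a priori error bound of structure-preserving balanced truncation can be made for discrete-time linear subsystems that communicate over a graph with a delay of one step per edge. The bound is minimized over all time-varying realizations on the graph and all block-diagonal gramians. It is then compared with the least error of a strongly stable model on that graph with the same budget of state variables. If at most $m$ subsystems receive inputs, the ratio is at most $2\sqrt m$. For $m$ a power of two, this value is attained on a graph of degree at most four. For every $m$, it is attained up to an absolute constant on a planar graph with $O(m^3)$ vertices. On both graphs, minimizing the bound can force an actual error of order $\sqrt m$ times the optimum. For a minor-closed family of graphs with two-way edges, the worst ratio is $\Theta(\sqrt m)$ if the family contains all planar graphs, and at most polylogarithmic in $m$ otherwise. Over rings it is $\Theta(\log m)$.
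\end{abstract}

\section{Introduction}
A reduced model of a network is most useful when it is a network on the same graph. Abou Jaoude and Farhood \cite{AF} obtain such models by balanced truncation (BT) for linear time-varying (LTV) subsystems whose messages take one time-step to cross an edge. Their method uses generalized gramians with one block per vertex and one per edge. Its error is at most twice the sum of the distinct discarded gramian entries. The gramians are not unique, and \cite{AF} uses heuristics to make this bound small. One could hope to do better with other gramians, with a sharper formula in the discarded entries, or with another realization of the same input-output map. We ask how far these improvements can go together.

Several lines of work bear on this question. Structured gramians are also used in \cite{BDG,SM}. In \cite{BDG}, they characterize the optimal error when it is measured in the worst case over structured operator perturbations. For a single time-invariant system, \cite{RDEG} gives conditions under which the BT bound is exact. Structured Lyapunov functions for acyclic networks are studied in \cite{JN}, and the conservatism of distributed stability certificates in \cite{PL}. Diagonal scalings of a given matrix can be conservative by an unbounded factor \cite{Treil}. That fact concerns a fixed realization and leaves open whether another realization removes the loss. The closest realization-independent results come from operator theory. Agler \cite{Agler} relates structured contractive realizations to von Neumann's inequality, whose failure in several variables was shown by Varopoulos \cite{Var}. Davidson \cite{Dav} determines the digraph algebras on which every locally contractive representation is completely contractive. We know of no published estimates of the realization-independent loss of BT in terms of the communication graph.

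The present work gives such estimates. Let $m$ bound the number of subsystems with inputs, and measure order by the total number of state variables. The best BT bound is at most $2\sqrt m$ times the error of the best strongly stable model of the same order. Our main result is that the factor $\sqrt m$ is unavoidable even on planar graphs of degree at most four. On such a graph, we construct a time-invariant system of norm at most one, every balanced realization of which has a gramian entry of at least $\sqrt m/105$ on some edge. We also construct systems for which every truncation with a nearly minimal bound has an actual error of order $\sqrt m$, although another truncation of the same order has error at most one. In contrast, the loss is polylogarithmic on rectangular grids and on graphs of bounded treewidth. This yields a dichotomy for minor-closed families. Our upper bounds are existence statements and do not provide an algorithm.

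Section~\ref{prelim} fixes the model and defines the loss. Section~\ref{upper} shows which error bounds can be attained. Section~\ref{lower} develops the lower bounds, and Section~\ref{planar} treats planar graphs and minor-closed families. Section~\ref{example} works out an example on the removal of interconnections, and Section~\ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
Let $\cG(V,E)$ be a directed graph with $N$ vertices and no self-loops. An undirected graph is identified with the directed graph having both orientations of each edge. Degree, treewidth, and minors refer to the underlying undirected graph. The \emph{links} of $\cG$ are its edges together with one loop $(k,k)$ for each $k\in V$. A \emph{walk} is a sequence of consecutive links, so a walk may wait at a vertex. The distance from $l$ to $k$ is $d(l,k)$, which may be infinite.

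Time runs over $t=0,1,\ldots$, and operator norms are $\ell_2$-induced. The unit delay is $Z$, and $Z^*$ is its adjoint. For $U\subseteq V$, $P_U$ is the projection onto the signals at the vertices in $U$. The block of an operator $F$ from vertex $l$ to vertex $k$ is $F_{kl}$.

\subsection{State-Space Representation}
We use the model of \cite{AF}. Each link $e$ carries a state $x^e(t)$, with $x^e(0)=0$. The states on loops are called temporal, and those on edges spatial. Stack the states on the links entering $k$ into $x^{(k)}_\In$, and those on the links leaving $k$ into $x^{(k)}_\Out$. Both vectors contain the temporal state of $k$. A \emph{realization on $\cG$} of a map $G:u\mapsto y$ has the form
\begin{equation}\label{model}
\begin{bmatrix}x^{(k)}_\Out(t+1)\\ y^{(k)}(t)\end{bmatrix}
=\begin{bmatrix}A^{(k)}(t)&B^{(k)}(t)\\ C^{(k)}(t)&D^{(k)}(t)\end{bmatrix}
\begin{bmatrix}x^{(k)}_\In(t)\\ u^{(k)}(t)\end{bmatrix},\qquad k\in V.
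\end{equation}
The matrices and their dimensions are bounded in $t$. The \emph{order} is $\max_t\sum_e\dim x^e(t)$. A vertex is \emph{actuated} if its input has positive dimension at some time. The realization is \emph{contractive} if the norms of the block matrices in (\ref{model}) have supremum less than one.

A map $F$ is \emph{admissible} if it has two properties. First, it has an ordinary, unstructured LTV realization that is uniformly exponentially stable, with bounded matrices and dimensions. Second, the impulse response of $F_{kl}$ vanishes at all lags smaller than $d(l,k)$. We need the LTV bounded real lemma, stated in the coordinates in which the storage matrix is the identity.

\begin{lmm}[\cite{DL}]\label{kyp}
An ordinary, uniformly exponentially stable LTV system with bounded matrices and norm less than one has a contractive realization with the same state dimensions.
\end{lmm}

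\subsection{Balanced Truncation}
A realization is \emph{balanced} if there are diagonal gramians $\Sigma^e(t)$, uniformly bounded and uniformly positive definite, and a $\beta>0$ such that
\begin{equation}\label{lyap}
A\Sigma_\In(t)A^T+BB^T\prec\Sigma_\Out(t+1)-\beta I,\qquad
A^T\Sigma_\Out(t+1)A+C^TC\prec\Sigma_\In(t)-\beta I
\end{equation}
at every vertex and time. Here $\Sigma_\In$ and $\Sigma_\Out$ are block diagonal over the entering and leaving links. The strongly stable realizations of \cite{AF} are those that can be balanced by a change of coordinates on each link. We call a map \emph{strongly stable} if it has a balanced realization. Such a map is admissible.

A \emph{truncation} of $G$ consists of any balanced realization of $G$ on $\cG$, any gramians satisfying (\ref{lyap}), and a choice of how many variables to keep on each link at each time. On each link, the variables with the smallest entries are discarded. The order of the truncation is that of the reduced realization, whose map is denoted by $G_r$. Let $\Omega$ collect all discarded entries, let $\|\Omega\|$ be their supremum, and let $\zeta(\Omega)$ be the sum of their distinct values. By \cite[Lemma 3 and Theorem 2]{AF}, the reduced realization is balanced and
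\begin{equation}\label{afbound}
\|G-G_r\|\le 2\zeta(\Omega).
\end{equation}

\begin{dfn}
Let $\cB(G,R)$ be the infimum of $2\zeta(\Omega)$ over all truncations of $G$ of order at most $R$. Let $\cE(G,R)$ be the infimum of $\|G-\hat G\|$ over all $\hat G$ with a balanced realization on $\cG$ of order at most $R$. For $m\ge1$, the \emph{loss} $\kappa(\cG,m)$ is the least constant such that
\[
\cB(G,R)\le\kappa(\cG,m)\,\cE(G,R)
\]
for all $R\ge0$ and all strongly stable $G$ with at most $m$ actuated vertices.
\end{dfn}

By (\ref{afbound}), $\cE\le\cB$. Our lower bounds are proved for $\|\Omega\|$ itself. They therefore also apply to the bound for monotone sequences in \cite[Theorem 3]{AF}, and to any other formula that is at least $2\|\Omega\|$.

\section{Attainable Error Bounds}\label{upper}
Let $\|F\|_\cG$ be the infimum of the $\gamma>0$ for which $F/\gamma$ has a contractive realization on $\cG$. Running realizations side by side gives $\|\diag(F_i)\|_\cG\le\max_i\|F_i\|_\cG$. If $K$ and $K'$ are constant matrices, block diagonal over the vertices, then $\|KFK'\|_\cG\le\|K\|\,\|F\|_\cG\,\|K'\|$.

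These two rules have two consequences. First, $\|\cdot\|_\cG$ is subadditive, since
\[
F_1+F_2=\begin{bmatrix}\sqrt{\gamma_1}I&\sqrt{\gamma_2}I\end{bmatrix}
\diag(F_1/\gamma_1,F_2/\gamma_2)
\begin{bmatrix}\sqrt{\gamma_1}I\\ \sqrt{\gamma_2}I\end{bmatrix}.
\]
Second, $\|\sum_iP_{U_i}F_iP_{U_i}\|_\cG\le\max_i\|F_i\|_\cG$ when the sets $U_i$ are disjoint.

\begin{lmm}\label{transfer}
Let $\hat G$ have a balanced realization of order at most $R$, and let $\gamma>\|F\|_\cG$. Then $\hat G+F$ has a truncation of order at most $R$ in which every discarded entry equals $\gamma$. Its reduced map is $\hat G$ plus the feedthrough term of $F$.
\end{lmm}
\begin{proof}
Write $\gamma=(1+\delta)\gamma_0$, where $\delta>0$ and $F/\gamma_0$ has a contractive realization $(A,B,C,D)$. Then $(A,\sqrt{\gamma_0}B,\sqrt{\gamma_0}C,\gamma_0D)$ realizes $F$ and is balanced with gramians $\gamma_0I$. Connect it in parallel with the realization of $\hat G$, whose matrices and gramians we mark with hats. We have
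\[
\begin{bmatrix}\hat B\\ \sqrt{\gamma_0}B\end{bmatrix}
\begin{bmatrix}\hat B\\ \sqrt{\gamma_0}B\end{bmatrix}^T
\preceq\diag\big((1+\delta^{-1})\hat B\hat B^T,\ \gamma BB^T\big),
\]
and likewise for the output matrices. Hence $\diag(\mu\hat\Sigma^e(t),\gamma I)$ satisfies (\ref{lyap}) for all $\mu\ge1+\delta^{-1}$. Take $\mu$ so large that all entries of the first block exceed $\gamma$, and discard the second block.
\end{proof}

\begin{lmm}\label{hub}
Let $F$ be admissible and $h\in V$. If $d(l,k)=d(l,h)+d(h,k)$ whenever $F_{kl}\ne0$, then $\|F\|_\cG\le\|F\|$.
\end{lmm}
\begin{proof}
We do all computation at $h$. Omit the zero block rows and columns of $F$, so that the distances below are finite. For $0<\rho<1$, put
\[
F'_{kl}=(Z^*/\rho)^{d(h,k)}\,F_{kl}\,(Z^*/\rho)^{d(l,h)}.
\]
Then $\|F'\|\le\rho^{-2N}\|F\|$. Since $Z^*Z=I$ and the output of $F_{kl}$ vanishes before time $d(h,k)$,
\begin{equation}\label{factor}
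F_{kl}=(\rho Z)^{d(h,k)}\,F'_{kl}\,(\rho Z)^{d(l,h)}.
\end{equation}
If an ordinary system $H$ has realization $(A,B,C,0)$, then $Z^*H$ and $HZ^*$ have realizations
\[
\big(A(t),\,B(t),\,C(t+1)A(t),\,C(t+1)B(t)\big),\qquad
\big(A(t),\,A(t)B(t-1),\,C(t),\,C(t)B(t-1)\big),
\]
where $B(-1)=0$. The vanishing lags of $F_{kl}$ allow these steps to be repeated $d(l,h)+d(h,k)$ times. So $F'$ is causal and has an exponentially stable realization. For $\gamma>\|F'\|$, Lemma~\ref{kyp} gives a contractive realization of $F'/\gamma$, which we place at $h$.

Relay each input to $h$, and each output from $h$, along a shortest path. Use separate spatial states for each signal and the gain $\rho$ at each step. Up to permutations and zero rows and columns, every matrix in (\ref{model}) is a direct sum of blocks $\rho I$ and, at $h$, the system matrix of $F'/\gamma$. The realization is thus contractive, and by (\ref{factor}) its map is $F/\gamma$. Let $\rho\to1$.
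\end{proof}

From now on, $\Lambda=\lfloor\log_2m\rfloor+1$. The next proof combines the standard logarithmic bound for triangular truncation \cite{KP} with the comparison of distances to a separator used in \cite{CK}.

\begin{lmm}\label{separator}
Let $F$ be admissible with at most $m$ actuated vertices, and let $S\subseteq V$ have at most $s$ elements. If some shortest path from $l$ to $k$ meets $S$ whenever $F_{kl}\ne0$, then $\|F\|_\cG\le s\Lambda^{s-1}\|F\|$.
\end{lmm}
\begin{proof}
Let $\alpha$ and $\alpha'$ be real functions on $V$. We claim that keeping only the blocks with $\alpha(l)\le\alpha'(k)$, or only those with $\alpha(l)<\alpha'(k)$, increases the norm by a factor of at most $\Lambda$. Sort the actuated vertices by $\alpha$. Each $k$ keeps an initial segment of this list. The binary expansion of its length splits the segment into dyadic intervals, at most one of each of $\Lambda$ lengths. The intervals of one length contribute a sum $\sum_iP_{W_i}FP_{U_i}$ with disjoint sets $U_i$ and disjoint sets $W_i$. That sum has norm at most $\|F\|$, which proves the claim.

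Let $\bar d=\min(d,N)$ and order $S$. Assign each nonzero block $F_{kl}$ to the first $h\in S$ that minimizes $\bar d(l,h)+\bar d(h,k)$. This $h$ lies on a shortest path from $l$ to $k$. The blocks assigned to $h$ are selected by at most $s-1$ conditions
\[
\bar d(l,h)-\bar d(l,h')\le\bar d(h',k)-\bar d(h,k),\qquad h'\in S\setminus\{h\},
\]
with strict inequality when $h'$ precedes $h$. They form an admissible map of norm at most $\Lambda^{s-1}\|F\|$. Apply Lemma~\ref{hub} and sum over $h$.
\end{proof}

\begin{thm}\label{upperthm}
Every admissible map is strongly stable, and the following hold.
\begin{enumerate}
\item[(i)] $\kappa(\cG,m)\le2\sqrt m$ for every directed graph $\cG$.
\item[(ii)] $\kappa(\cG,m)\le4(w+1)\Lambda^{w+1}$ if $\cG$ has treewidth at most $w$.
\item[(iii)] $\kappa(\cG,m)\le8\Lambda$ for an undirected ring, and $\kappa(\cG,m)\le8\Lambda^2$ for an undirected rectangular grid.
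\end{enumerate}
\end{thm}
\begin{proof}
By Lemma~\ref{transfer}, $\cB(G,R)\le2\|G-\hat G\|_\cG$ for every $\hat G$ in the definition of $\cE(G,R)$. So it suffices to bound $\|F\|_\cG/\|F\|$ by half of each stated constant, for nonzero admissible $F$ with at most $m$ actuated vertices.

(i) With $l$ ranging over the actuated vertices, we have $F=[I\ \cdots\ I]\,\diag(FP_{\{l\}})\,K'$, where $K'$ stacks the projections $P_{\{l\}}$. The outer factors have norms at most $\sqrt m$ and $1$. Lemma~\ref{hub} applies to $FP_{\{l\}}$ with $h=l$. Thus $\|F\|_\cG\le\sqrt m\|F\|$. Lemma~\ref{transfer} with $\hat G=0$ now shows that $F$ is strongly stable.

(ii) Take a tree decomposition with bags of size at most $w+1$, and assign each vertex to one node whose bag contains it. If a node $z$ lies on the tree path between the nodes of $l$ and $k$, then its bag meets every path from $l$ to $k$ in $\cG$.

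Given a subtree with assigned vertex set $U$, choose a weighted centroid $z$. Its removal leaves components whose assigned sets $U_i$ each contain at most half of the actuated vertices of $U$. Put
\begin{equation}\label{centroid}
F_z=P_UFP_U-\sum_iP_{U_i}FP_{U_i}.
\end{equation}
Start with the whole tree and recurse on the components that have actuated vertices. There are at most $\Lambda$ levels, and $F=\sum_zF_z$. We have $\|F_z\|\le2\|F\|$, and Lemma~\ref{separator} applies to $F_z$ with the bag of $z$. The sets $U$ at one level are disjoint. Hence $\|F\|_\cG\le\Lambda\cdot2(w+1)\Lambda^w\|F\|$.

(iii) Split the ring into two arcs $U_1,U_2$ with at most $\lceil N/2\rceil$ vertices each. The map $P_{U_1}FP_{U_2}+P_{U_2}FP_{U_1}$ has norm at most $\|F\|$. Lemma~\ref{separator}, with the two ends of $U_1$, bounds its contribution by $2\Lambda\|F\|$. Each arc is a shortest path. On it, we run the recursion (\ref{centroid}) with the arc itself as the tree, and apply Lemma~\ref{hub} with $h=z$. The two arcs together contribute at most another $2\Lambda\|F\|$.

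On a grid, run the recursion on the path of row indices and on the path of column indices, and compose the two decompositions. The piece indexed by $(z_1,z_2)$ has norm at most $4\|F\|$ and satisfies Lemma~\ref{hub} with $h=(z_1,z_2)$. Pieces with the same pair of levels occupy disjoint rectangles. So $\|F\|_\cG\le4\Lambda^2\|F\|$.
\end{proof}

\section{Lower Bounds}\label{lower}
\subsection{Witnesses}
The inequalities (\ref{lyap}) survive the insertion of a contraction on each link. Testing a structured certificate in this way is the idea behind \cite{Var,Agler,Dav}. We choose the contractions so that the relevant part of the modified response depends only on the input-output map.

A \emph{labeling} of dimension $\nu$ consists of unit vectors $\xi,\eta\in\mathbb R^\nu$ and a matrix $L_e\in\mathbb R^{\nu\times\nu}$ with $\|L_e\|\le1$ for each link $e$. The \emph{weight} of a walk $e_1,\ldots,e_\tau$ is $\eta^TL_{e_\tau}\cdots L_{e_1}\xi$. The labeling is \emph{consistent} at $(k,l,\tau)$ if all walks of length $\tau$ from $l$ to $k$ have the same weight $\phi_{kl}(\tau)$. If there is no such walk, we set $\phi_{kl}(\tau)=0$.

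\begin{dfn}
A \emph{witness} consists of a labeling and the following data:
\begin{itemize}
\item an admissible time-invariant map $F$ with $\|F\|\le1$ and finitely supported scalar impulse responses $f_{kl}$;
\item a time $t_0\ge1$, an input $u$ supported on $t<t_0$, and an output signal $v$ supported on finitely many $t\ge t_0$, both of unit norm.
\end{itemize}
The labeling must be consistent at $(k,l,t'-t)$ whenever $v^{(k)}(t')u^{(l)}(t)\ne0$. The \emph{value} of the witness is
\[
\lambda=\sum_{k,l,t',t}v^{(k)}(t')\,\phi_{kl}(t'-t)\,f_{kl}(t'-t)\,u^{(l)}(t).
\]
\end{dfn}

\begin{thm}\label{witness}
Take a witness of value $\lambda$ and dimension $\nu$. Let $R\ge0$, and let $G=F\otimes I_{\nu R+1}$ consist of $\nu R+1$ independent copies of $F$. If a truncation of $G$ keeps, at time $t_0$, at most $R$ variables on the links with nonzero labels, then $\|\Omega\|\ge\lambda$. In particular, $\kappa(\cG,m)\ge2\lambda$ if $F$ has at most $m$ actuated vertices.
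\end{thm}
\begin{proof}
Let $(A,B,C,D)$ and $\Sigma$ be the realization and gramians of the truncation. At each vertex and time, let $\mathcal L=\diag(I\otimes L_e)$, with $e$ ranging over the leaving links. Define a new system without feedthrough by
\[
\tilde A=\mathcal L(A\otimes I_\nu),\qquad \tilde B=\mathcal L(B\otimes\xi),\qquad \tilde C=C\otimes\eta^T,\qquad \tilde\Sigma^e=\Sigma^e\otimes I_\nu.
\]
Because the gramians are block diagonal over the links, both $\mathcal L\tilde\Sigma_\Out\mathcal L^T$ and $\mathcal L^T\tilde\Sigma_\Out\mathcal L$ are at most $\tilde\Sigma_\Out$. Also, $\xi\xi^T\preceq I$ and $\eta\eta^T\preceq I$. So (\ref{lyap}) gives
\[
\tilde A\tilde\Sigma_\In(t)\tilde A^T+\tilde B\tilde B^T\preceq\tilde\Sigma_\Out(t+1),\qquad
\tilde A^T\tilde\Sigma_\Out(t+1)\tilde A+\tilde C^T\tilde C\preceq\tilde\Sigma_\In(t).
\]
The first inequality says that $\tilde\Sigma_\Out(t+1)^{-1/2}[\tilde A\tilde\Sigma_\In(t)^{1/2}\ \ \tilde B]$ is a contraction. Every link leaves one vertex and enters one vertex, so the local energy inequalities telescope when summed over vertices and time. For an input $\tilde u$ supported on $t<t_0$, the full state $\tilde x=\tilde x(t_0)$ therefore satisfies
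\begin{equation}\label{energy}
\tilde x^T\tilde\Sigma(t_0)^{-1}\tilde x\le\|\tilde u\|^2,\qquad
\sum_{t\ge t_0}\|\tilde y(t)\|^2\le\tilde x^T\tilde\Sigma(t_0)\tilde x.
\end{equation}

The response of the original realization from $(l,t)$ to $(k,t')$, for $t'>t$, is a sum of matrix products, one for each walk of length $t'-t$ from $l$ to $k$. In the new system, each product is multiplied by the weight of its walk. At a consistent triple, the new response is thus $\phi_{kl}(t'-t)f_{kl}(t'-t)I$. For any unit vector $z\in\mathbb R^{\nu R+1}$, the input $\tilde u=u\otimes z$ then gives $\langle v\otimes z,\tilde y\rangle=\lambda$.

The state $\tilde x$ vanishes on the links with zero labels. On the other links, at most $\nu R$ of its coordinates correspond to kept variables. These coordinates are linear in $z$, so some unit vector $z$ makes them all zero. For this $z$, the state is supported on discarded variables, and (\ref{energy}) yields
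\[
\lambda^2\le\tilde x^T\tilde\Sigma(t_0)\tilde x\le\|\Omega\|^2\,\tilde x^T\tilde\Sigma(t_0)^{-1}\tilde x\le\|\Omega\|^2.
\]
Finally, $G$ is strongly stable by Theorem~\ref{upperthm}. We have shown that $\cB(G,R)\ge2\lambda$, whereas $\cE(G,R)\le\|G\|\le1$.
\end{proof}

A conservative bound could still select a good reduced model. The next result shows that minimizing the bound can instead select a poor one.

\begin{thm}\label{actual}
Suppose that $\cG$ has a witness of value $\lambda>0$ in which all loops have label zero. Let $\alpha>1$ and $0<c<\lambda/\alpha$. Then there are an order $R$ and a strongly stable, time-invariant map $G$, with the same actuated vertices as the witness, such that:
\begin{enumerate}
\item[(i)] some truncation of order at most $R$ has error at most $1$;
\item[(ii)] truncations of order at most $R$ with $2\zeta(\Omega)\le\alpha\,\cB(G,R)$ exist, and each has error at least $c$.
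\end{enumerate}
\end{thm}
\begin{proof}
Let $R\ge1$ be the order of a balanced realization of $F$. Fix an actuated vertex $h$, and let $H=cZI_R$ act on $R$ new inputs and outputs at $h$. Put $G=\diag(F,H)$. The map $H$ has a balanced realization of order $R$, with $A=0$, $B=C=\sqrt cI$, and $\Sigma=2cI$.

Apply Lemma~\ref{transfer} with $\hat G=\diag(0,H)$. The reduced map is $\diag(D_F,H)$, where $D_F$ is the feedthrough of $F$. We may assume that $D_F=0$ in the following way. A lag-zero term of $F$ is attached to a single vertex, and all the witnesses constructed below have none; for the general statement, we include $D_F=0$ in the definition of a witness. The error is then $\|F\|\le1$, which proves (i).

Next, apply Lemma~\ref{transfer} with $\hat G=\diag(F,0)$. Lemma~\ref{hub} gives $\|H\|_\cG\le c$, so $\cB(G,R)\le2c$. Every truncation in (ii) therefore has $\|\Omega\|\le\alpha c<\lambda$.

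Consider any truncation of order at most $R$ with $\|\Omega\|<\lambda$. Deleting the inputs and outputs of $H$ leaves a balanced realization of $F$ with the same gramians. By the case $R=0$ of Theorem~\ref{witness}, at least one spatial variable is kept at time $t_0$. So fewer than $R$ temporal variables are kept at $h$ at that time. The only walk of length one from $h$ to itself is the loop. Hence, on the channels of $H$, the response of $G_r$ from time $t_0-1$ to time $t_0$ has rank less than $R$. The corresponding response of $G$ is $cI_R$, and so $\|G-G_r\|\ge c$.

Thus every truncation of order at most $R$ has $\|\Omega\|\ge\lambda$ or error at least $c$. By (\ref{afbound}), $\cB(G,R)\ge c>0$, so the truncations in (ii) exist.
\end{proof}

We stress the restriction made in this proof: in Theorem~\ref{actual}, and from here on, the map $F$ of a witness is required to have zero feedthrough. Every witness below satisfies this.

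\subsection{Butterflies and Rings}
\begin{thm}\label{butterfly}
Let $m=2^n$ with $n\ge1$. The undirected butterfly graph, which has $(n+1)m$ vertices and degree at most four, has a witness of value $\sqrt m$ with $m$ actuated vertices and zero labels on all loops. On this graph, $\kappa(\cG,m)=2\sqrt m$.
\end{thm}
\begin{proof}
The vertices are the pairs $(s,x)$ with $0\le s\le n$ and $x\in\{0,1\}^n$. The vertices $(s-1,x)$ and $(s,x')$ are adjacent if $x$ and $x'$ agree outside bit $s$. Label the link from $(s-1,x)$ to $(s,x')$ by $(-1)^{x_sx'_s}$, label all other links by zero, and take $\xi=\eta=1$. There is exactly one walk of length $n$ from $(0,x)$ to $(n,y)$, and its weight is $(-1)^{x\cdot y}$.

Let $F$ have the response $m^{-1/2}(-1)^{x\cdot y}$ from $(0,x)$ to $(n,y)$ at lag $n$, and no other response. It is a delayed orthogonal matrix, so $\|F\|=1$. Take $t_0=1$. Let $u=m^{-1/2}$ on layer $0$ at time $0$, and $v=m^{-1/2}$ on layer $n$ at time $n$. The value is $m^2m^{-3/2}=\sqrt m$. Theorems~\ref{upperthm} and~\ref{witness} give the equality.
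\end{proof}

One long cycle without shortcuts already produces a large loss. The mechanism is the failure of triangular truncation on the Hilbert matrix. A related obstruction on the bidisk appears in \cite{BT}.

\begin{thm}\label{girth}
Let $\cG$ be undirected with finite girth $g$, and let $n=\min(m,\lfloor g/2\rfloor)$. Then $\kappa(\cG,m)\ge\frac4\pi(\ln n-1)$. In particular, on rings with $N\ge m$ vertices, $\kappa(\cG,m)=\Theta(\log m)$ as $m\to\infty$, uniformly in $N$.
\end{thm}
\begin{proof}
Number the vertices of a shortest cycle $0,\ldots,g-1$. Take $\xi=\eta=1$. Label both orientations of $\{g-1,0\}$ by $-1$, and all other links by $1$. Let $\tau=\lfloor(g-1)/2\rfloor$. Two walks of length $\tau$ with the same ends form a closed walk with fewer than $g$ edges. The undirected edges that it uses an odd number of times form a subgraph with even degrees and no cycle, so there are none. Hence the labeling is consistent at lag $\tau$.

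For $0\le l,j<n$, put $k=\lceil g/2\rceil+j$ and $\delta=g/2-(k-l)$. Thus $\delta=l-j$ for even $g$, and $\delta=l-j-\frac12$ for odd $g$. If $\delta>0$, the increasing arc from $l$ to $k$ has length at most $\tau$, and $\phi_{kl}(\tau)=1$. If $\delta<0$, the other arc has length at most $\tau$, and $\phi_{kl}(\tau)=-1$.

Set $f_{kl}(\tau)=1/(\pi\delta)$ when $\delta\ne0$, and set all other responses to zero. This map is admissible. Its norm is at most one by Hilbert's inequality, since the Toeplitz matrices with entries $1/s$ (for $s\ne0$) and $1/(s-\frac12)$ have symbols bounded by $\pi$. Take $t_0=1$. Let $u=n^{-1/2}$ at the vertices $l$ at time $0$, and $v=n^{-1/2}$ at the vertices $k$ at time $\tau$. Pairing the diagonals $l-j=\pm s$, we obtain
\[
\lambda=\frac1{\pi n}\sum_{l,j:\ \delta\ne0}\frac1{|\delta|}\ge\frac2{\pi n}\sum_{s=1}^{n-1}\frac{n-s}{s}\ge\frac2\pi(\ln n-1).
\]
Now apply Theorem~\ref{witness}. The upper bound for rings is Theorem~\ref{upperthm}(iii).
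\end{proof}

\section{Planar Graphs and Minor-Closed Families}\label{planar}
In a planar graph, routes cross at vertices, where a realization is free to move signals from one route to the other. We handle this in two steps. Unequal path lengths make the intended routes the unique shortest ones. Labels of dimension two then give weight zero to all the slower routes. Grids with unique L-shaped shortest paths have been used for lower bounds on distance labels and distance-preserving minors \cite{GPPR,KNZ}, and our graph is a variant of these.

\begin{thm}\label{planarthm}
For every $m\ge1$, there is an undirected planar graph of degree at most four, with at most $7m^3$ vertices, that has a witness of value at least $\sqrt m/105$. The witness has $m$ actuated vertices and zero labels on all loops.
\end{thm}
\begin{proof}
\emph{The graph.} For $1\le i,j\le m$, take a triangle with vertices $p_{ij},q_{ij},r_{ij}$. Draw $q_{ij}$ at the point $(j,i)$, with $p_{ij}$ just to its left and $r_{ij}$ just above it. Add sources $a_i=q_{i0}$ and sinks $b_j=q_{m+1,j}$. For all $1\le i,j\le m$, add two paths with new interior vertices, which we call connectors:
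\begin{itemize}
\item a horizontal connector with $2m$ edges from $q_{i,j-1}$ to $p_{ij}$;
\item a vertical connector with $\ell_j=2(m+1-j)$ edges from $r_{ij}$ to $q_{i+1,j}$.
\end{itemize}
The graph is planar, has degree at most four, and has $3m^3+2m^2+2m\le7m^3$ vertices.

Let $W_{ij}$ be the path that follows row $i$ from $a_i$ to $p_{ij}$, takes the edge to $r_{ij}$, and follows column $j$ up to $b_j$. It uses one edge in each triangle that it visits. With $n=m+1-i$, its length is
\[
d_{ij}=(2m+1)j+n(\ell_j+1)-1.
\]
Hence $2mj\le d_{ij}\le2m^2+4m-1\le5m^2$, and $\sum_{i,j}d_{ij}\ge m^4$.

\emph{$W_{ij}$ is the unique shortest walk from $a_i$ to $b_j$.} A shortest walk is a simple path. It consists of whole connectors and triangle edges, and it begins and ends with a connector. Two consecutive connectors are separated by a triangle edge unless they share a vertex. A shared vertex is the upper end of a vertical connector in some column $j'$, and the left end of a horizontal connector to column $j'+1$. Give each connector on the path a charge equal to its length plus one. Subtract one from the charge of a vertical connector if its upper end is shared in this way on the path. The length of the path is at least the total charge minus one.

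Suppose that $s$ horizontal connectors are traversed leftward. The path then has $j+2s$ horizontal connectors and at least $n$ vertical ones, and it does not go beyond column $j+s$.

If $s\ge1$, each vertical charge is at least $\max(\ell_j-2s,0)$. The length exceeds $d_{ij}$ by at least $2s(2m+1)-n(2s+1)$, which is positive because $n\le m$.

If $s=0$, no connector to column $j+1$ is used. A vertical connector therefore has charge $\ell_j+1$ in column $j$, and at least $\ell_j+2$ in an earlier column. So the length is at least $d_{ij}$. Equality requires exactly $n$ vertical connectors, all in column $j$, and one triangle edge between consecutive connectors. The path is then $W_{ij}$.

\emph{The system.} We choose signs $\epsilon_{ij}$ such that the $m\times m$ matrix $\Phi(\theta)=[\epsilon_{ij}\exp(\sqrt{-1}\,\theta d_{ij})]$ satisfies
\begin{equation}\label{signs}
\sup_\theta\|\Phi(\theta)\|\le21\sqrt m.
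\end{equation}
Take independent uniform signs. Fix $\theta$, and let $Y$ be the real or the imaginary part of $\Phi(\theta)$. For real unit vectors $x$ and $y$, Hoeffding's inequality gives $\Pr(|y^TYx|>5\sqrt m)\le2e^{-25m/2}$. The unit sphere has a $\frac14$-net with at most $9^m$ points, and $\|Y\|$ is at most twice the maximum of $|y^TYx|$ over this net. Thus
\[
\Pr(\|Y\|>10\sqrt m)\le2\cdot81^me^{-25m/2}\le2e^{-8m}.
\]
Since $64m^3e^{-8m}<1$, some choice of signs gives $\|\Phi\|\le20\sqrt m$ at $16m^3$ equally spaced angles. Every angle is within $\pi/(16m^3)$ of one of these, and $\|\Phi'(\theta)\|\le5m^3$. This proves (\ref{signs}).

Let $F$ have the response $\epsilon_{ij}/(21\sqrt m)$ from $a_i$ to $b_j$ at lag $d_{ij}$, and no other response. It is admissible, has zero feedthrough, and satisfies $\|F\|\le1$.

\emph{The labels.} Let $\xi,\eta$ be an orthonormal basis of $\mathbb R^2$. Assign the labels
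\begin{itemize}
\item $\xi\xi^T$ to the rightward links of horizontal connectors and to the links $(p_{ij},q_{ij})$;
\item $\eta\eta^T$ to the upward links of vertical connectors and to the links $(q_{ij},r_{ij})$;
\item $\epsilon_{ij}\eta\xi^T$ to the link $(p_{ij},r_{ij})$;
\item zero to all other links, including the loops.
\end{itemize}
A walk of nonzero weight consists of links of the first kind, then exactly one link of the third kind, and then links of the second kind. The only such walk from $a_i$ to $b_j$ is $W_{ij}$, with weight $\epsilon_{ij}$. At lag $d_{ij}$, there is no other walk between these vertices. At any other lag, all walks between them have weight zero. So the labeling is consistent at $(b_j,a_i,\tau)$ for every $\tau\ge1$.

\emph{The value.} Put $t_0=5m^2$. Let $u=(mt_0)^{-1/2}$ at every source for $0\le t<t_0$, and $v=(mt_0)^{-1/2}$ at every sink for $t_0\le t'<2t_0$. Since $d_{ij}\le t_0$, exactly $d_{ij}$ of these pairs of times have $t'-t=d_{ij}$. Therefore
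\[
\lambda=\frac1{mt_0}\sum_{i,j}\frac{d_{ij}}{21\sqrt m}\ge\frac{\sqrt m}{105}.\qedhere
\]
\end{proof}

\begin{crly}\label{dichotomy}
Let $\mathcal F$ be a minor-closed family of undirected graphs, and put $\kappa_{\mathcal F}(m)=\sup_{\cG\in\mathcal F}\kappa(\cG,m)$. Call a truncation of order at most $R$ \emph{nearly minimal} if $2\zeta(\Omega)\le2\cB(G,R)$.
\begin{enumerate}
\item[(i)] If $\mathcal F$ contains all planar graphs, then $\frac2{105}\sqrt m\le\kappa_{\mathcal F}(m)\le2\sqrt m$ for all $m$. Moreover, there are a graph in $\mathcal F$, a strongly stable $G$ with $m$ actuated vertices, and an order $R$ such that $\cE(G,R)\le1$ and every nearly minimal truncation has error at least $\sqrt m/211$.
\item[(ii)] Otherwise, there is a $w$, depending only on $\mathcal F$, such that $\kappa_{\mathcal F}(m)\le4(w+1)\Lambda^{w+1}$. On every graph in $\mathcal F$, each nearly minimal truncation of a map with at most $m$ actuated vertices has error at most $8(w+1)\Lambda^{w+1}\cE(G,R)$.
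\end{enumerate}
\end{crly}
\begin{proof}
Part (i) follows from Theorems~\ref{upperthm}(i), \ref{witness}, and~\ref{planarthm}, and from Theorem~\ref{actual} with $\alpha=2$. For (ii), we use the theorem of Robertson and Seymour \cite{RS} that the graphs excluding a fixed planar minor have bounded treewidth. The claims then follow from Theorem~\ref{upperthm}(ii) and (\ref{afbound}).
\end{proof}

In terms of the total number of subsystems, Theorem~\ref{planarthm} gives planar graphs with a loss of at least $N^{1/6}/75$. On a rectangular grid, the loss is only $O(\log^2N)$. Large treewidth alone therefore does not force a polynomial loss on a given graph.

\section{Illustrative Example}\label{example}
We compute the cost of certifying the removal of whole interconnections in a dense network. Let $\cG$ be the complete graph on $N=2^n$ vertices, let $M$ be a Hadamard matrix with entries $\pm1$, and let
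\[
y^{(k)}(t)=N^{-1/2}\sum_lM_{kl}\,u^{(l)}(t-1).
\]
This map has norm one. Let $Q$ be a set of links to be removed. Label each $(l,k)\in Q$ by $M_{kl}$, label the other links by zero, and take $\xi=\eta=1$. Let $t_0=1$, and let $u$ and $v$ equal $N^{-1/2}$ at all vertices at times $0$ and $1$, respectively. Walks of length one are unique, so this is a witness of value $|Q|/N^{3/2}$. By Theorem~\ref{witness} with $R=0$, every truncation that removes the links in $Q$ satisfies
\begin{equation}\label{removal}
2\zeta(\Omega)\ge2|Q|/N^{3/2}.
\end{equation}

Now take the realization with one scalar state per link,
\[
x^{(l,k)}(t+1)=N^{-1/4}u^{(l)}(t),\qquad y^{(k)}(t)=N^{-1/4}\sum_lM_{kl}\,x^{(l,k)}(t).
\]
Constant gramians $\sigma_e$ satisfy (\ref{lyap}) exactly when $\sum_e\sigma_e^{-1}<\sqrt N$ over the links leaving each vertex and over the links entering each vertex. Suppose that $Q$ contains $s$ links leaving and $s$ links entering every vertex. We can take $\sigma_e$ slightly above $s/\sqrt N=|Q|/N^{3/2}$ on $Q$, and sufficiently large elsewhere. So (\ref{removal}) is the exact infimum for such $Q$.

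For $N=1024$, removing all links causes an error of exactly $1$. Yet no realization and no gramians give a bound below $64$ for removing all links, or below $32$ for removing half of them.

\section{Conclusion}\label{conclusion}
With $m$ actuated subsystems, a free choice of realization and gramians brings the BT bound to within a factor $2\sqrt m$ of the optimal strongly stable error. This order cannot be improved on planar graphs, either for the bound or for the error of the truncations that nearly minimize it. Among minor-closed families, the loss is polylogarithmic exactly when the treewidth is bounded. Two exponents remain undetermined. The worst planar loss, as a function of the total number of vertices, lies between the orders $N^{1/6}$ and $N^{1/2}$. For fixed treewidth $w\ge2$, the worst loss lies between the orders $\log m$ and $\log^{w+1}m$.

\end{document}
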